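\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\D}{\Delta_f}

\begin{document}

\title{A Short Proof of Attali's Saddle Exclusion Theorem\\
for Perturbed Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a map $f$ of $\R^d$ perturbed at each step by a noise of size $\gamma$, and the
weak limits of its invariant measures as $\gamma\to0$. Suppose that $f$ has a $C^2$ Lyapunov
function with derivatives bounded on sublevel sets, and that the invariant measures admit a
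second-order expansion. A theorem of Attali states that the limit then gives no mass to a
critical fixed point at which the linearized Lyapunov dissipation is positive definite and the
noise has an unstable component.

We give a shorter proof, based on one pointwise inequality for a truncated quadratic form.
It uses neither the iterates of $f$ nor the geometry of the other fixed points. The map need
only be differentiable at the point considered, whereas the original theorem requires it to be
$C^2$ everywhere. The same inequality excludes a fixed local maximum, provided that $f$ is
continuous there, the dissipation is locally bounded away from zero in a punctured
neighborhood, and the noise detects the negative curvature.
\end{abstract}

\section{Introduction}

When a deterministic recursion $x_{t+1}=f(x_t)$ receives a random kick of size $\gamma$ at
every step, its long-run behavior is described by invariant probability measures $\nu^\gamma$.
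If $f$ strictly decreases a Lyapunov function $V$ away from its fixed points, these measures
typically gather on the fixed points as $\gamma\to0$. The selection problem asks which fixed
points can keep a positive mass in a weak limit $\nu^0$.

Attali \cite{attali} studied this problem for noise with only second moments. His principal
exclusion result, \cite[Theorem~6.2]{attali}, concerns saddle points. Its hypotheses include
a second-order expansion, which expresses the limit of $\gamma^{-2}\nu^\gamma(W-W\circ f)$
through the Hessians of the test function $W$ at the fixed points. The proof applies this
expansion to bounded versions of all the functions $V\circ f^p$ and obtains a contradiction
as $p\to\infty$. These test functions are global. They require $f$ to be smooth far from the
saddle, and the other fixed points contribute to the resulting sums.

We use a local test function instead. Take a nonnegative quadratic form that the linearized
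map does not decrease, cut it off outside a fixed ball, and flatten it at a very small height.
Close to the saddle, one step of $f$ can lower this function only by a linearization error.
In the rest of the ball, it can lower it by at most its height. Both losses are an arbitrarily
small fraction of the decrease of $V$. Flattening does not change the Hessian at the saddle,
so the expansion forces the mass of the saddle to vanish.

\subsection*{Contributions}

Both results below keep the two standing hypotheses of \cite{attali}: a $C^2$ Lyapunov function
with derivatives bounded on sublevel sets, and the second-order expansion.

\begin{itemize}
\item \textbf{A short proof for saddle points.}
Theorem~\ref{thm:saddle} contains \cite[Theorem~6.2]{attali}. It has the same non-degeneracy
conditions on the dissipation and on the noise, and it requires differentiability of $f$ only
at the saddle. The whole proof consists of Lemma~\ref{lem:trunc} and the choice of a quadratic
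form.

\item \textbf{One argument for saddles and maxima.}
The same lemma, applied to $V(x^*)-V$, excludes a fixed local maximum $x^*$
(Theorem~\ref{thm:max}). Here we assume continuity of $f$ at $x^*$, the local strict descent
condition (H-Iso), and noise that detects the curvature of $V$.
\end{itemize}

\subsection*{Related work}

For decreasing steps, avoidance of unstable points goes back to Pemantle \cite{pemantle} and
Brandi\`ere and Duflo \cite{bd}. For constant steps, Bena\"im \cite{benaim} proved concentration
of invariant measures on attractors, and Fort and Pag\`es \cite{fp} excluded repulsive and
saddle points under square-integrable noise. Li and Wu \cite[Theorem~3.2]{lw} recently obtained
saddle exclusion, under the analogue of condition (b) below, from local Ornstein--Uhlenbeck
limits. In these works the drift is multiplied by the step size, so the limiting dynamics is
a flow. For the theorem of \cite{attali}, in which the map is fixed, we know of no proof other
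than the original one.

The statement, and the use of the second-order expansion to prove exclusion, are taken from
\cite{attali}, which builds on \cite{fp}. Our other ingredients are also known. A quadratic
form that increases along the linearized dynamics is the classical tool of Lyapunov and Chetaev
for proving instability; see \cite{lasalle} for maps. The observation that condition (a) forces
hyperbolicity is the discrete form of the easy part of the inertia theorem \cite{os}.
Huang, Ji, Liu and Yi \cite{hjly} use functions that increase along the dynamics to exclude
repelling equilibria for diffusions. Concave truncation of test functions is a standard device.
What we add is the pointwise comparison \eqref{eq:key}, which lets these ingredients replace
the iteration in \cite{attali}.

\subsection*{Organization of the paper}

Section~\ref{sec:frame} fixes the hypotheses and proves the truncation lemma.
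Sections~\ref{sec:max} and~\ref{sec:saddle} apply it to local maxima and to saddle points, and
are independent of each other. Appendix~\ref{app} gives sufficient conditions for the
second-order expansion. It is used only in the example of Section~\ref{sec:example}.

\section{Framework and truncation of test functions}\label{sec:frame}

\subsection{Notation and standing assumptions}

Let $f:\R^d\to\R^d$ and $e:\R^d\times\R^m\to\R^d$ be Borel maps, and let $(\varepsilon_t)$ be
independent random variables with common law $\mu$. The perturbed system is the Markov chain
\[
X^\gamma_{t+1}=f(X^\gamma_t)+\gamma\,e(X^\gamma_t,\varepsilon_{t+1}).
\]
We fix positive numbers $\gamma_n\to0$ and invariant probability measures $\nu^{\gamma_n}$ that
converge weakly to $\nu^0$. We write $\Fix(f)$ for the set of fixed points, and $C_b^2(\R^d)$
for the $C^2$ functions that are bounded together with their first two derivatives.
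The \emph{dissipation} of a function $W$ is
\[
\D W:=W-W\circ f .
\]
We use the following two hypotheses from \cite{attali}.

\medskip
\noindent\textbf{(H-Lyap)} (\emph{Lyapunov function}).
The function $V\in C^2(\R^d)$ satisfies $\D V\ge0$, and $\nabla V$ and $\nabla^2V$ are bounded
on each sublevel set $\{V\le K\}$.

\medskip
\noindent\textbf{(H-Exp)} (\emph{Second-order expansion}).
For each $W\in C_b^2(\R^d)$, the sequence $\gamma_n^{-2}\nu^{\gamma_n}(\D W)$ converges to the
real number
\[
L(W):=\frac12\sum_{x\in\Fix(f)}\nu^0(\{x\})\int e(x,y)^\top\nabla^2W(x)\,e(x,y)\,\mu(dy).
\]

\medskip
\noindent
We also name a local property of a fixed point $x^*$. It will hold automatically at the saddle
points of Section~\ref{sec:saddle}.

\medskip
\noindent\textbf{(H-Iso)} (\emph{Strict descent around $x^*$}).
For some neighborhood $N$ of $x^*$, the function $\D V$ is bounded below by a positive constant
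on each compact subset of $N\setminus\{x^*\}$.

\subsection{The truncation lemma}

\begin{lemma}[Truncation]\label{lem:trunc}
Assume \textup{(H-Lyap)} and \textup{(H-Exp)}. Let $x^*$ be a fixed point at which $f$ is
continuous and \textup{(H-Iso)} holds. Suppose that $g\in C^2(\R^d)$ satisfies:
\begin{itemize}
\item[\textup{(i)}] $g(x^*)=0$, and $g\ge0$ near $x^*$;
\item[\textup{(ii)}] for each $\theta>0$, one has $\D g\le\theta\,\D V$ in some neighborhood
of $x^*$;
\item[\textup{(iii)}] $\int e(x^*,y)^\top\nabla^2g(x^*)\,e(x^*,y)\,\mu(dy)>0$.
\end{itemize}
Then $\nu^0(\{x^*\})=0$.
\end{lemma}

\begin{proof}
Let $U:=\varphi\circ V$, where $\varphi$ is smooth and nondecreasing, $\varphi'$ has compact
support, and $\varphi(t)=t$ near $V(x^*)$. By (H-Lyap), $U\in C_b^2(\R^d)$ and $\D U\ge0$.
Fix a closed ball $B\subset N$ centered at $x^*$ on which $\D U=\D V$ and $g\ge0$.
After multiplying $g$ by a smooth cutoff equal to $1$ near $x^*$, we may assume that $g\ge0$
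everywhere and that $g=0$ outside $B$. This preserves (ii), since $f$ is continuous at $x^*$.

Let $\theta>0$. By (ii), there is an open ball $O\subset B$ centered at $x^*$ on which
$\D g\le\theta\,\D U$. By (H-Iso), there is $\eta>0$ with $\eta\le\theta\,\D U$ on
$B\setminus O$. Set
\[
W:=\eta\tanh(g/\eta)\in C_b^2(\R^d).
\]
Then
\begin{equation}\label{eq:key}
\D W\le\theta\,\D U\qquad\text{on }\R^d .
\end{equation}
Indeed:
\begin{itemize}
\item on $O$, we have $\D W\le\max(\D g,0)$, because $t\mapsto\eta\tanh(t/\eta)$ is increasing
and $1$-Lipschitz;
\item on $B\setminus O$, we have $\D W\le\eta$, because $0\le W\le\eta$ everywhere;
\item outside $B$, we have $\D W=-W\circ f\le0$.
\end{itemize}

By (H-Iso), every other fixed point lies outside $B$, where $\nabla^2W=0$. At $x^*$ the chain
rule gives $\nabla^2W(x^*)=\nabla^2g(x^*)$. Integrating \eqref{eq:key} against
$\gamma_n^{-2}\nu^{\gamma_n}$ and using (H-Exp), we obtain
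\[
\frac12\,\nu^0(\{x^*\})\int e(x^*,y)^\top\nabla^2g(x^*)\,e(x^*,y)\,\mu(dy)
=L(W)\le\theta\,L(U).
\]
Neither the left-hand side nor $U$ depends on $\theta$. Let $\theta\to0$ and use (iii).
\end{proof}

\section{Exclusion of local maxima}\label{sec:max}

At a local maximum, the Lyapunov function itself supplies $g$.

\begin{theorem}[Exclusion of a local maximum]\label{thm:max}
Assume \textup{(H-Lyap)} and \textup{(H-Exp)}. Let $x^*$ be a fixed point at which $f$ is
continuous and \textup{(H-Iso)} holds. If $x^*$ is a local maximum of $V$ and
\[
\int e(x^*,y)^\top\nabla^2V(x^*)\,e(x^*,y)\,\mu(dy)<0,
\]
then $\nu^0(\{x^*\})=0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:trunc} to $g:=V(x^*)-V$, for which $\D g=-\D V\le0$.
\end{proof}

\begin{remark}
In the quasi-Feller setting of \cite[Theorem~5.7]{attali}, the fixed points are isolated
continuity points of $f$, and
\begin{equation}\label{eq:closed}
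x_k\to x\ \text{ and }\ \D V(x_k)\to0\quad\Longrightarrow\quad x\in\Fix(f).
\end{equation}
Then (H-Iso) follows by compactness. Thus Theorem~\ref{thm:max} covers that result, read with
the noise condition (H-Noise) that its proof uses. We do not need $V(x^*)$ to exceed the values
of $V$ at the other fixed points, as is assumed in \cite[Lemma~5.2]{attali}.

Theorem~5.1 and Proposition~5.5 of \cite{attali} assume the existence of a test function $W$
with $\D W\ge0$ whose Hessian is negative definite at $x^*$ and zero at the other fixed points.
Under that assumption the inequality $L(W)\ge0$ is already the whole proof.
\end{remark}

\section{Exclusion of saddle points}\label{sec:saddle}

\subsection{The exclusion theorem}

Suppose that $f$ is differentiable at a fixed point $x^*$, and put $A:=Df(x^*)$.
Write $\R^d=E_{<1}\oplus E_{\ge1}$ for the splitting into the real spectral subspaces of $A$
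associated with eigenvalues of modulus less than $1$ and at least $1$. Let $\Pi$ be the
projection onto $E_{\ge1}$ along $E_{<1}$. It commutes with $A$.

\begin{theorem}[Exclusion of a saddle point]\label{thm:saddle}
Assume \textup{(H-Lyap)} and \textup{(H-Exp)}. Let $x^*$ be a fixed point at which $f$ is
differentiable and $\nabla V(x^*)=0$. Put $H:=\nabla^2V(x^*)$, and assume the following.

\medskip
\noindent\textbf{(a)} (Non-degenerate dissipation).
For some $c>0$, one has $H-A^\top HA\ge cI$.

\medskip
\noindent\textbf{(b)} (Unstable component of the noise).
One has $\int|\Pi e(x^*,y)|^2\,\mu(dy)>0$.

\medskip
\noindent Then $\nu^0(\{x^*\})=0$.
\end{theorem}

\begin{proof}
Translate so that $x^*=0$. If $Av=\lambda v$ with $0\ne v\in\mathbb C^d$, then (a) gives
$(1-|\lambda|^2)\,\bar v^\top Hv>0$, so $|\lambda|\ne1$. Hence the restriction $A_+$ of $A$ to
$E_{\ge1}$ has an inverse of spectral radius less than $1$, and
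\[
g(x):=\sum_{k\ge1}|A_+^{-k}\Pi x|^2
\]
defines a nonnegative quadratic form. It is positive when $\Pi x\ne0$, so by (b) it satisfies
conditions (i) and (iii) of Lemma~\ref{lem:trunc}.

Shifting the index gives $g(Ax)=g(x)+|\Pi x|^2$. Since $f(x)=Ax+o(|x|)$ and $\nabla V(0)=0$,
we have, as $x\to0$,
\[
\D g(x)=-|\Pi x|^2+o(|x|^2),
\qquad
\D V(x)=\tfrac12\,x^\top(H-A^\top HA)\,x+o(|x|^2).
\]
By (a), the second formula gives $\D V(x)\ge\frac c4|x|^2$ near $0$. This implies (H-Iso) and,
together with the first formula, condition (ii). Lemma~\ref{lem:trunc} applies.
\end{proof}

\begin{remark}[Comparison of the statements]
Theorem~\ref{thm:saddle} implies \cite[Theorem~6.2]{attali}. Assumptions $(\alpha)$ and
$(\delta)$ of that theorem contain (H-Lyap), while (H-Exp), (a), (b) and the condition
$\nabla V(x^*)=0$ are the same. We do not use the $C^2$ regularity of $f$, the bounds on $Df$
and $D^2f$, the identity $\{V\circ f=V\}=\Fix(f)$, or the assumptions called $(\beta)$, (fin)
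and (H-Loc) there. Some of these remain useful for verifying (H-Exp). Finiteness of the limit
in (H-Exp) is needed only for $L(U)$, which under (fin) is a sum of finitely many terms.
\end{remark}

\begin{remark}[Comparison of the proofs]
The original proof first shows that every $W_p=\varphi\circ V\circ f^p$ lies in $C_b^2(\R^d)$.
It then iterates (a), and combines a lemma on linear orbits with monotone convergence to show
that the term of $x^*$ in $L(W_p)$ tends to $-\infty$ if $\nu^0(\{x^*\})>0$. To conclude, one
must also bound the terms of the other fixed points from above, uniformly in $p$. This last
step is implicit in \cite{attali}. It holds because $W_p-W_{p+1}$ is nonnegative and vanishes
on $\Fix(f)$, so that the Hessians there decrease with $p$.

Inequality \eqref{eq:key} replaces these steps. Our test function is built from $Df(x^*)$ and
is not composed with $f$, so its smoothness is evident. The other fixed points enter only
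through the single number $L(U)$, whose value is irrelevant.
\end{remark}

\subsection{An illustrative example: a projected map}\label{sec:example}

Let $\pi$ be the projection of $\R$ onto $[-1,1]$. On $\R^2$, take
\[
f(u,v)=\bigl(\pi(2u),\,v/2\bigr),\qquad V(u,v)=(1-u^2)^2+v^2,\qquad e(x,y)=y,
\]
with $\mu$ centered and square integrable. The map $f$ is continuous and
$|f(x)|^2\le1+|x|^2/4$, so the Krylov--Bogolyubov construction gives a tight family of invariant
measures for $\gamma\le1$. The function $\D V$ is continuous and nonnegative, and it vanishes
exactly at the fixed points $(0,0)$ and $(\pm1,0)$. By Proposition~\ref{prop:exp}, each weak
limit is carried by these three points, and (H-Exp) holds.

At the origin, $A=\mathrm{diag}(2,\frac12)$ and $H=\mathrm{diag}(-4,2)$, so
$H-A^\top HA=\mathrm{diag}(12,\frac32)$. If the first coordinate of the noise is not almost
surely zero, Theorem~\ref{thm:saddle} shows that $\nu^0$ is carried by $\{(\pm1,0)\}$.
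The original theorem does not apply, since neither $f$ nor $V\circ f$ is $C^2$ across the lines
$u=\pm\frac12$.

If the first coordinate of the noise vanishes almost surely, the law of
$\gamma\sum_{k\ge0}2^{-k}\varepsilon_{k+1}$ is invariant and converges to $\delta_{(0,0)}$.
Condition (b) therefore cannot be omitted.

\section{Conclusion}

Under (H-Lyap) and (H-Exp), the mean dissipation of a bounded version of the Lyapunov function
is $O(\gamma^2)$. Near the fixed points covered by Theorems~\ref{thm:max}
and~\ref{thm:saddle}, there are compactly supported test functions with a fixed Hessian whose
dissipation is at most an arbitrarily small multiple of it. These two facts prove both
exclusion results. Saddles at which (a) fails are not covered by Theorem~\ref{thm:saddle},
just as they are not covered by the original theorem.

\begin{thebibliography}{9}

\bibitem{attali}
J.-G. Attali,
\emph{Asymptotic stability and equilibrium selection in quasi-Feller systems with minimal
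moment conditions}, arXiv:2601.09880 (2026).

\bibitem{benaim}
M. Bena\"im,
\emph{Recursive algorithms, urn processes and chaining number of chain recurrent sets},
Ergodic Theory Dynam. Systems 18 (1998), 53--87.

\bibitem{bd}
O. Brandi\`ere and M. Duflo,
\emph{Les algorithmes stochastiques contournent-ils les pi\`eges?},
Ann. Inst. H. Poincar\'e Probab. Statist. 32 (1996), 395--427.

\bibitem{fp}
J.-C. Fort and G. Pag\`es,
\emph{Asymptotic behavior of a Markovian stochastic algorithm with constant step},
SIAM J. Control Optim. 37 (1999), 1456--1482.

\bibitem{hjly}
W. Huang, M. Ji, Z. Liu and Y. Yi,
\emph{Concentration and limit behaviors of stationary measures},
arXiv:1607.06177 (2016).

\bibitem{lasalle}
J. P. LaSalle,
\emph{The Stability and Control of Discrete Processes}, Springer, 1986.

\bibitem{lw}
X. Li and W. B. Wu,
\emph{Moment-accurate Gaussian mixtures for constant-step stochastic approximation},
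arXiv:2610.05595 (2026).

\bibitem{os}
A. Ostrowski and H. Schneider,
\emph{Some theorems on the inertia of general matrices},
J. Math. Anal. Appl. 4 (1962), 72--84.

\bibitem{pemantle}
R. Pemantle,
\emph{Nonconvergence to unstable points in urn models and stochastic approximations},
Ann. Probab. 18 (1990), 698--712.

\end{thebibliography}

\appendix
\section{Sufficient conditions for the second-order expansion}\label{app}

The expansion (H-Exp) is a hypothesis both of \cite[Theorem~6.2]{attali} and of
Theorem~\ref{thm:saddle}. For use in examples, we record the standard Taylor argument that
verifies it, in the spirit of \cite{fp,attali}.

\begin{proposition}\label{prop:exp}
Assume \textup{(H-Lyap)} and \eqref{eq:closed}. Suppose also that:
\begin{itemize}
\item $\int e(x,y)\,\mu(dy)=0$ for all $x$, and the family $(|e(x,\cdot)|^2)_{x\in\R^d}$ is
uniformly $\mu$-integrable;
\item $\Fix(f)$ is at most countable, and both $f$ and
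$\Sigma(x):=\int e(x,y)e(x,y)^\top\mu(dy)$ are continuous at each of its points.
\end{itemize}
Then $\nu^0(\Fix(f))=1$ and \textup{(H-Exp)} holds.
\end{proposition}

\begin{proof}
Let $W\in C_b^2(\R^d)$. Invariance, Taylor's formula and centering give
$\gamma^{-2}\nu^\gamma(\D W)=\nu^\gamma(G_\gamma)$, where
\[
G_\gamma(x):=\int\!\!\int_0^1(1-s)\,
e(x,y)^\top\nabla^2W\bigl(f(x)+s\gamma e(x,y)\bigr)\,e(x,y)\,ds\,\mu(dy).
\]
The functions $G_\gamma$ are uniformly bounded. In particular, $\nu^{\gamma_n}(\D W)\to0$.

\medskip
\textsc{Step 1. Localization.}
Let $x\notin\Fix(f)$. By \eqref{eq:closed}, there is $\delta>0$ such that $\D V\ge\delta$ and
$|V-V(x)|<\delta$ on an open neighborhood $O$ of $x$. Take a smooth nondecreasing $\varphi$ with
$\varphi'$ compactly supported and $\varphi(t)=t$ for $|t-V(x)|\le2\delta$. Then
$\varphi\circ V\in C_b^2(\R^d)$ and $\D(\varphi\circ V)\ge\delta\mathbf 1_O$. Hence
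$\nu^0(O)\le\liminf_n\nu^{\gamma_n}(O)=0$, and the support of $\nu^0$ lies in $\Fix(f)$.

\medskip
\textsc{Step 2. Passage to the limit.}
Let $x_n\to x\in\Fix(f)$, and replace the Hessian in $G_{\gamma_n}(x_n)$ by $\nabla^2W(x)$.
For fixed $R$, the error on $\{|e(x_n,y)|\le R\}$ tends to zero, since $f(x_n)\to x$.
By uniform integrability, the error on the complement tends to zero as $R\to\infty$, uniformly
in $n$. Since $\Sigma(x_n)\to\Sigma(x)$, it follows that
\[
G_{\gamma_n}(x_n)\longrightarrow\tfrac12\operatorname{tr}\bigl(\nabla^2W(x)\Sigma(x)\bigr).
\]
By Skorokhod's representation theorem, there are random variables with laws $\nu^{\gamma_n}$
that converge almost surely to a variable with law $\nu^0$. The limit lies in the countable set
$\Fix(f)$ by Step~1, so bounded convergence gives $\nu^{\gamma_n}(G_{\gamma_n})\to L(W)$.
\end{proof}

\end{document}
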